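# Exact observability of camera calibration from four or seven pixels in generic scenes

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper shows that the geometry of a camera with finitely many pixels can be determined exactly by the unordered set of frames that it records. The scene and the motion are unknown, and no correspondences are used. We assume that the scene is smooth and static, that no two lines of sight are parallel, and that their directions are not all coplanar. In almost every scene, four grayscale pixels suffice for a central camera that rotates. Seven suffice for a central or non-central camera in rigid motion, either in a light field or in front of a matte surface of unknown shape. The lines of sight are determined, as unoriented lines, up to one similarity. The poses need only form a set of Hausdorff dimension greater than two in the first case and five in the second; any open set will do. The pixel counts are sharp, and so are the dimension bounds at those counts. For a rotating camera whose poses sample an open set, with prior bounds on the derivatives of the scene, the calibration error is Hölder in the noise. Without noise, it decays faster than any power of the gap between sampled poses. We do not give an efficient algorithm.

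**Index Terms**—intrinsic camera calibration, non-central cameras, observability, self-calibration

## 1 INTRODUCTION

Suppose that a few photodiodes are attached to a rigid body in unknown positions, and that the body is moved through an unknown room. We are given their readings and nothing else. Can we tell where each photodiode points? A camera with no parametric model is just such a collection of rays, so this is intrinsic calibration in its barest form.

*Calibration from patterns and matches:* Arbitrary rays can be calibrated with known targets [3, 4]. Without targets, the theory for central cameras relies on image motion. Nistér, Stewénius and Grossmann [5] obtain a projective reconstruction from three rotational flows. Espuny [6] obtains a metric one from two flows on an open set of the image. Ramalingam, Sturm and Lodha [7] use matches under pure rotations and translations. A few isolated pixels provide neither flow nor matches.

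*Calibration by correlation:* Grossmann, Gaspar and Orabona [2] estimate angles from the similarity of pixel streams. Censi and Scaramuzza [1] show that the law relating similarity to angle need not be known. Their analysis assumes a central camera, uniformly distributed attitude, and a monotone law, and they ask for extensions that remove each assumption. Their formulation also leaves finitely many pixels free to "wiggle", because it uses only the order of the distances. Accordingly, uniqueness for ordinal embedding holds in the limit of many points, both in Euclidean space [8, 9] and, by recent work of Coda and Arias-Castro [10], on the sphere.

*Manifolds of observations:* Philipona, O'Regan and Nadal [11] infer the dimension of the group of displacements from the manifold of sensor readings, using motor commands. Giannakis, Schwander and Ourmazd [12] use the geometry of a manifold of snapshots to recover orientations under a known imaging model. In our problem the imaging geometry is the unknown.

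*Contribution:* We replace the correlation matrix by the set of frames, which does not depend on how often each pose is visited. Let the motion have $m$ degrees of freedom, with $m=3$ or $6$. For a camera with pairwise non-parallel lines and non-coplanar directions, we prove that **$m+1$ pixels determine their own lines, up to a similarity, in almost every smooth scene, and that $m$ pixels do not**. Any set of poses of dimension greater than $m-1$ suffices. There is no wiggling, and the three assumptions of [1] are not needed. We are not aware of an earlier exact result for a finite camera that uses neither matches nor a prescribed motion distribution.

The proof counts Taylor coefficients, an idea that goes back to Hilbert's thirteenth problem [13]. We use it to show that a generic set of frames reveals one foliation of the pose space for each pixel. We then show that this family of foliations, a web in the sense of [14], is rigid, using Study's dual numbers [15]. Our notion of "almost every" is prevalence [16].

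*Paper outline:* Section 2 defines the models. Section 3 shows what cannot be observed. Section 4 gives the main result, and Section 5 treats finite, noisy data. Appendix A contains all proofs.

## 2 PROBLEM FORMULATION

A *camera* is a list $\ell=(\ell_1,\dots,\ell_n)$ of oriented lines in $\mathbb R^3$, with directions $s_i\in\mathbb S^2$. It is *admissible* if no two lines are parallel and the directions span $\mathbb R^3$. A pose $g$, in a group $G$ of dimension $m$, moves $\ell_i$ to $g\ell_i$. "Smooth" means $C^\infty$. We consider three models.

*Model R (rotation):* Here $G=\mathrm{SO}(3)$ and all lines pass through the origin. A scene is a smooth function $a$ on $\mathbb S^2$, and pixel $i$ reads $a(gs_i)$. This is the setting of [1].

*Model L (light field):* Here $G=\mathrm{SE}(3)$. A scene is a smooth function $a$ on the manifold of oriented lines, embedded in $\mathbb R^6$ by Plücker coordinates. Pixel $i$ reads $a(g\ell_i)$.

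*Model M (matte surface):* Again $G=\mathrm{SE}(3)$. Let $\Sigma\subset\mathbb R^3$ be a reference surface. A scene is a smooth map $(\iota,a):\Sigma\to\mathbb R^3\times\mathbb R$, giving shape and brightness. Pixel $i$ reads $a(p_i)$, where $g\ell_i$ crosses the surface transversally at $\iota(p_i)$. Any such crossing is allowed, so every occlusion rule is covered.

A *view* is a pose in Models R and L, and a tuple $(g,p_1,\dots,p_n)$ in Model M. The views form an $m$-manifold $V$, on which the pose is a local coordinate. The *frame map* $F:V\to\mathbb R^n$ lists the readings.

A *rival* is any camera $\ell'$ with $n$ pixels in the same model, together with a smooth scene. It need not be admissible, and it may use a different scene for each pixel. We write $F':V'\to\mathbb R^n$ for its frame map.

**Problem 1.** Let $K\subset V$ be the set of views visited. Suppose that a rival can produce all the observed frames, that is, $F(K)\subset F'(V')$. What can be said about $\ell'$?

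The order of the frames plays no role. Nor do unknown pixel responses, if they are diffeomorphisms of $\mathbb R$, since they can be absorbed into the rival's scenes.

## 3 WHEN ARE THE FRAMES UNINFORMATIVE?

There are three ways in which an arbitrary camera can imitate the true one.

**Proposition 2.** *In any of the three models, let $\ell'$ be any camera with no two lines parallel.*

*(a) If $n\le m$, then for every bounded subset of $\mathbb R^n$ there is a scene in which $\ell'$ produces all frames in that subset.*

*(b) If $n=m+1$ and $F$ has rank $m$ at $v$, there is a scene in which $\ell'$ reproduces the frames of an $(m-1)$-dimensional submanifold of views through $v$.*

*(c) For any $n$, take any distribution of frames and finitely many integrable functions of a frame. There are a scene and a smooth pose density for which $\ell'$ gives these functions the same expectations.*

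*Proof:* See Section A-8. □

By part (c), the correlation matrix says nothing about the camera when scene and motion are unrestricted. The same holds for any finite list of single-frame averages.

## 4 OBSERVABILITY ANALYSIS

We first describe the obstructions that remain with many pixels and rich motion.

*Similarities:* Applying one similarity to the camera, the scene and the motion preserves the frames.

*Reversal:* Over a small set of poses, different pixels see disjoint patches. We can reverse one pixel and move its patch to the opposite side.

**Definition 3.** Two cameras are *equivalent* if there is a similarity $S$ of $\mathbb R^3$ such that $\ell_i'=S\ell_i$, as unoriented lines, for all $i$. In Model R we require $S\in\mathrm O(3)$.

*Featureless scenes:* A uniformly gray scene calibrates nothing, so some scenes must be excluded.

**Definition 4.** A property holds for *almost every scene* if there is an integer $N$ such that, for every scene $a_0$, it holds for $a_0+P$ for Lebesgue-almost every polynomial $P$ of degree at most $N$. In Model M, $P$ takes values in $\mathbb R^3\times\mathbb R$ and perturbs both shape and brightness.

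*Main result:* With these provisions, the bounds of Proposition 2 are attained.

**Theorem 5.** *In Model R, L or M, let $\ell$ be an admissible camera with $n\ge m+1$ pixels. Almost every scene has the following property. If $K\subset V$ has Hausdorff dimension greater than $m-1$, and a rival satisfies $F(K)\subset F'(V')$, then $\ell'$ is equivalent to $\ell$.*

*Proof:* See Section A-6. □

The exceptional scenes depend on neither $K$ nor the rival. In particular, if the views have any probability density, no inequivalent camera can produce the same distribution of frames. Table 1 summarizes the result.

**Table 1: Observability in the three models**

| model | camera | fewest pixels | dimension of $K$ | lines determined up to |
|---|---|---|---|---|
| R | central | 4 | $>2$ | orthogonal maps |
| L | central or not | 7 | $>5$ | similarities |
| M | central or not | 7 | $>5$ | similarities |

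The theorem rests on a local statement: a finite Taylor expansion at one frame already fixes the camera. Let $J$ be the space of Taylor polynomials of degree $k$ of the scene at the $n$ observed points, written in camera coordinates. Let $u(v)\in J$ be the element seen from the view $v$. Section A-2 gives the precise definitions.

**Proposition 6.** *For a camera as in Theorem 5, there are integers $k<\kappa$ and a closed semialgebraic set $B\subset J$ with empty interior, with the following property. Suppose that $u(v)\notin B$, and that $\varphi$ is a local diffeomorphism from $V$ to the views of a rival. If all derivatives of $F-F'\circ\varphi$ of order less than $\kappa$ vanish at $v$, then the cameras are equivalent.*

*Proof:* See Sections A-3 to A-5. □

The frames also determine the motion and the visible shape, locally.

**Corollary 7.** *In Theorem 5, suppose that $K$ is open. On a neighborhood of each point of a dense open subset of $K$, the rival reproduces the frames with poses $S_1gS^{-1}$, for fixed similarities $S$ and $S_1$. In Model M, it then observes the points $S_1\iota(p_i)$.*

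*In Model R, suppose further that the true scene is analytic and not even, and that the rival uses one analytic scene for all pixels. Then no pixel is reversed: $s_i'=Qs_i$ for a single $Q\in\mathrm O(3)$.*

*Proof:* See Section A-6. □

## 5 ACCURACY FROM FINITE DATA

A finite video can be fitted by any camera with distinct lines if the scene may be arbitrarily rough, so we need a prior bound. We work in Model R. Fix numbers $M_0,M_1,\dots$, and let $\mathcal R$ be the class of rivals whose scenes have $C^j$ norm at most $M_j$ for every $j$. Define

$$\operatorname{err}(\ell')=\min_{S\in \mathrm O(3)}\max_i\min_{\pm}|s_i'\pm Ss_i|.$$

**Theorem 8.** *In Model R, let $\ell$ be admissible with $n\ge4$, and let $U\subset\mathrm{SO}(3)$ be nonempty and open. For almost every scene there are $\gamma>0$ and constants $C_1,C_2,\dots$ with the following property. Suppose that every point of $U$ is within $h\le1$ of one of the poses $g_1,\dots,g_T$. If a rival in $\mathcal R$ produces each frame $F(g_t)$ to within $\delta$, then*

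$$\operatorname{err}(\ell')\le C_p\,(\delta+h^p)^\gamma\qquad\text{for every }p\ge1 .$$

*The constants depend on the camera, the scene, $U$ and $\mathcal R$.*

*Proof:* See Section A-7. □

If the true scene obeys the bounds and the noise is at most $\delta/2$, then fits to within $\delta/2$ exist, and the theorem applies to all of them. For independent poses with a density bounded below on a ball, $h=O((\log T/T)^{1/3})$ almost surely. With noiseless frames, the error then decays faster than any power of $T$.

## 6 CONCLUSIONS

In a generic smooth scene, an admissible camera needs one pixel more than its motion has degrees of freedom. Given that, any open set of poses determines its lines of sight up to a similarity. This holds for non-central cameras, and in the presence of parallax from an unknown surface.

*Future work:* The estimator of Section 5 is a nonconvex fit, and we do not know an efficient way to compute it. The order $\kappa$ and the exponent $\gamma$ are not explicit, and we have proved rates only in Model R. Exactly planar motion lies outside our hypotheses, as do scenes that change over time.

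## APPENDIX A: PROOFS

### A-1 Standard facts

A subset of an $m$-manifold is *thin* if its Hausdorff dimension is at most $m-1$. Countable unions of thin sets are thin. We write $O(j)$ for $O(|X|^j)$, where $X$ is a local coordinate tending to $0$. If a smooth function is $O(j)$, its derivatives of order $i$ are $O(j-i)$. We use the following results.

- **(F1)** [17, Ch. 2] Projections and closures of semialgebraic sets are semialgebraic. A semialgebraic set is a finite union of smooth submanifolds. If it has empty interior, so does its closure.
- **(F2)** (Łojasiewicz [17, Thm. 2.6.6]) Let $d,e\ge0$ be continuous semialgebraic functions on a locally closed semialgebraic set, with $d=0$ wherever $e=0$. There is $\gamma>0$ such that $d\le Ce^\gamma$ on each compact subset, with $C$ depending on the subset.
- **(F3)** [18, Thm. 3.4.3] For a smooth map from an $m$-manifold to $\mathbb R^n$, the image of the set where the rank is less than $m$ has Hausdorff dimension at most $m-1$. We call these the *critical values*.
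- **(F4)** (Rado [19]) If any $t$ members of a finite family of subspaces span a space of dimension at least $t$, for every $t$, then one can choose linearly independent vectors, one from each subspace.
- **(F5)** (Richter [20]) Given a probability measure and finitely many integrable functions, some finitely supported probability measure gives them the same integrals.

### A-2 Local form of the frame map

Let $\mathfrak g$ be the Lie algebra of $G$, and $\mathfrak h_i$ that of the stabilizer of $\ell_i$. Write $\mathfrak g=D^3$, with the cross product as bracket. Here $D=\mathbb R$ in Model R, and otherwise $D=\mathbb R[\epsilon]/(\epsilon^2)$, with $\omega+\epsilon t$ representing the velocity field $x\mapsto\omega\times x+t$. Then $\mathfrak h_i=D\hat s_i$, where $\hat s_i=s_i+\epsilon\,o_i\times s_i$ and $o_i\in\ell_i$. In Model R, $\hat s_i=s_i$. Non-parallel lines have $\mathfrak h_i\cap\mathfrak h_j=0$.

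Choose $b_i\in G$ taking the $z$-axis to $\ell_i$. Near a view with pose $g$, let $X\in\mathfrak g$ label the view with pose $g\exp X$. In the coordinate system $gb_i$, the $i$-th line of sight is

$$\{(\xi_i(X)+z\,\eta_i(X),\,z):z\in\mathbb R\},$$

where $\xi_i,\eta_i\in\mathbb R^2$ vanish at $X=0$. The reading is $F_i=\alpha_i(x_i(X))$, where $\alpha_i$ is the local brightness and $x_i\in\mathbb R^r$ is the observed point:

- In Model R, $x_i=\eta_i$ and $r=2$.
- In Model L, $x_i=(\xi_i,\eta_i)$ and $r=4$.
- In Model M, the surface is locally a graph $z=\sigma_i(x)$, the point $x_i$ solves $x_i=\xi_i+\sigma_i(x_i)\eta_i$, and $r=2$.

Thus each pixel has $q$ free functions of $r$ variables, with $q=2$ in Model M and $q=1$ otherwise. Their Taylor polynomials of degree $k$ form $u(v)\in J$, where $\dim J=qn\binom{k+r}{r}$. They determine the Taylor coefficients of $x_i$ and $F_i$ through order $k$. These coefficients are polynomials in $u$ and the $b_i$. Primes denote the same objects for a rival.

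Differentials are taken at $X=0$. Let $E_i\subset\mathfrak g^*$ be the $r$-dimensional span of the components of $dx_i$. In Models R and L, $\ker dx_i=\mathfrak h_i$. In Model M,

$$dx_i=d\xi_i+\sigma_i(0)\,d\eta_i,\qquad \ker dx_i\cap\ker d\eta_i=\mathfrak h_i. \tag{1}$$

Moreover, a variation $\dot\sigma_i$ of the surface produces

$$\dot x_i=\dot\sigma_i(x_i)\,\frac{\eta_i}{1-\nabla\sigma_i(x_i)\cdot\eta_i}. \tag{2}$$

**Lemma A-1.** *Suppose that no two lines are parallel. Then the $E_i$ are distinct, and outside a proper algebraic subset of $J$:*

- *(G1) any $\min(n,m)$ of the covectors $dF_i$ are independent;*
- *(G2) $dF_j\notin E_i$ for $i\ne j$.*

*Proof:* In Models R and L, the $\mathfrak h_i$ are distinct. In Model M, the translations in $\ker dx_i$ are exactly those along $\ell_i$. So the $E_i$ are distinct.

Each condition fails on an algebraic set, so it suffices to satisfy it once. As $\nabla\alpha_j(0)$ varies, $dF_j$ ranges over $E_j$, which gives (G2). As the whole local scene varies, $dF_i$ ranges over a spanning set of the annihilator $\mathfrak h_i^\perp$. Any two of these annihilators span $\mathfrak g^*$. By (F4), any $\min(n,m)$ of them contain independent covectors, one from each. By multilinearity of the wedge product, these can be chosen in the spanning sets. This gives (G1). □

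### A-3 The frames determine the foliations

The next lemma says that functions of different groups of variables are almost independent.

**Lemma A-2.** *Let $E_1,\dots,E_p$ be distinct $r$-dimensional subspaces of $\mathfrak g^*$, and let $N_j\subset\mathfrak g$ be the common kernel of $E_j$. Let $\beta_{j1},\dots,\beta_{jq_j}:\mathfrak g\to\mathbb R^\nu$ be constant or linear maps whose restrictions to $N_j$ are linearly independent.*

*Let $\mathcal S$ be a space of $\mathbb R^\nu$-valued polynomials. Suppose that, for every nonzero homogeneous polynomial $f$ of degree less than $k$ in the forms of $E_j$, each product $f\beta_{jl}$ is the lowest-order term of an element of $\mathcal S$. Then*

$$\dim\mathcal S\ge\Big(\sum_j q_j\Big)\frac{k^r}{r!}-Ck^{r-1},$$

*where $C$ depends only on $m$, $p$ and $\nu$.*

*Proof:* Let $P_j$ be the span of the products with index $j$. Elements of $\mathcal S$ whose lowest-order terms are independent are themselves independent. Hence $\dim\mathcal S\ge\dim\sum_jP_j$.

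Fix $j$, and take linear coordinates $(x,y)$ with $x$ a basis of $E_j$. In a relation $\sum_l f_l(x)\beta_{jl}=0$, the part linear in $y$ forces $f_l=0$ for the linear $\beta_{jl}$. The remaining $f_l$ then vanish too. Thus

$$\dim P_j=q_j\binom{k-1+r}{r}\ge q_j\frac{k^r}{r!}.$$

The space $P_j$ lies in the space $Q_j$ of polynomials $f_0(x)+\sum_ay_af_a(x)$, with vector coefficients of degree at most $k$. Differentiating twice in a direction of $N_j$ kills $Q_j$. Differentiation in a direction outside $N_j$ acts on $Q_j$ block-triangularly, and each diagonal block is a nonzero directional derivative in $x$. Its kernel therefore has dimension at most $\nu(m+1)(k+1)^{r-1}$.

For $i\ne j$, choose $Y_i\in N_i\setminus N_j$. The operator $\Delta_j=\prod_{i\ne j}\partial_{Y_i}^2$ kills every $P_i$ with $i\neq j$. Its kernel on $P_j$ has dimension at most $2p\nu(m+1)(k+1)^{r-1}$. If $\sum_j\pi_j=0$ with $\pi_j\in P_j$, then $\Delta_j\pi_j=0$ for every $j$. So the kernel of the sum map $\bigoplus_jP_j\to\sum_jP_j$ has dimension at most $Ck^{r-1}$. □

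In the next two lemmas, $\varphi:\mathfrak g\to\mathfrak g$ is a polynomial map of degree at most $k$, with $\varphi(0)=0$ and with $A=D\varphi(0)$ invertible. We identify elements of $J$ with polynomial local scenes.

Consider analytic germs $H_u$ and $H'_{b',u'}$ from $(\mathfrak g,0)$ to $\mathbb R^\mu$. They depend smoothly on $u\in J$, on $b'\in G^n$, and on $u'$ in a vector space $J'$. When $H_u$ is an immersion at $0$, choose an analytic $(\mu-m)\times\mu$ matrix $W(X)$ of full rank with $W\,DH_u=0$.

Let $\mathcal T$ be the space of Taylor polynomials of degree $k$ of $W\dot H$, where $\dot H$ ranges over the variations of $H_u$ with $u$. Define $\mathcal T'$ likewise from $W(\dot H'\circ\varphi)$, using the variations of $H'$ with $u'$.

**Lemma A-3.** *Let $\mathcal Z$ be a semialgebraic set of tuples $(u,b',u',\varphi)$. Suppose that, at each of its points, $H_u$ is an immersion at $0$, that $H_u-H'_{b',u'}\circ\varphi=O(k+1)$, and that*

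$$\dim(\mathcal T+\mathcal T')>\dim J'+mn. \tag{3}$$

*Then the projection of $\mathcal Z$ to $J$ has empty interior.*

*Proof:* Suppose otherwise. By (F1) and Sard's theorem, the projection is a submersion at some point of a submanifold contained in $\mathcal Z$. There, every $\dot u$ extends to a tangent vector $(\dot u,\dot b',\dot u',\dot\varphi)$. Differentiating the defining relation gives

$$\dot H=\dot H'\circ\varphi+(\partial_{b'}H'[\dot b'])\circ\varphi+(DH'\circ\varphi)\dot\varphi+O(k+1).$$

Also $DH=(DH'\circ\varphi)D\varphi+O(k)$, so $W(DH'\circ\varphi)=O(k)$. Since $\dot\varphi(0)=0$, multiplication by $W$ makes the third term $O(k+1)$.

It follows that $\mathcal T$ lies in the sum of $\mathcal T'$ and a space of dimension at most $mn$, which accounts for $\dot b'$. As $\dim\mathcal T'\le\dim J'$, this contradicts (3). □

**Lemma A-4.** *Let $\ell$ be admissible with $n\ge m+1$, and let $k$ be large enough in terms of $n$. There is a closed semialgebraic set $B\subset J$ with empty interior, outside which (G1) and (G2) hold, such that the following is true for all $u\notin B$, all rivals and all $\varphi$.*

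*(a) If $F-F'\circ\varphi=O(k+1)$, then $A\ker dx_i=\ker dx_i'$ for all $i$.*

*(b) In Model M, suppose that $x_i-\psi_i\circ x_i'\circ\varphi=O(k+1)$ for all $i$, with polynomial maps $\psi_i:\mathbb R^2\to\mathbb R^2$ of degree at most $k$. Then $A\mathfrak h_i=\mathfrak h_i'$ for all $i$.*

*Proof:* For each part, let $\mathcal Z$ be the semialgebraic set of counterexamples for which (G1) and (G2) hold. We will verify (3). We can then take for $B$ the closure of the union of the projections of these sets and the exceptional set of Lemma A-1.

We use $H=F$ in part (a), and $H=(x_1,\dots,x_n)$ in part (b). Both are immersions, by (G1). Let $W_i$ be the block of $W(0)$ that belongs to pixel $i$. It is injective. Indeed, a vector in its kernel has the form $DH(0)Y$, with $dF_j(Y)=0$ for all $j\ne i$. There are at least $m$ such indices, so (G1) gives $Y=0$.

*Part (a).* Take $H'=F'$ and $J'=J$. At a counterexample, some $E_j^*:=\operatorname{span}d(x_j'\circ\varphi)$ differs from $E_j$. It contains $dF_j$, so by (G2) it differs from every other $E_i$ as well. We apply Lemma A-2 to $\mathcal S=\mathcal T+\mathcal T'$ and the $n+1$ subspaces $E_1,\dots,E_n,E_j^*$. Varying a local scene by a homogeneous polynomial gives the following factors $\beta$.

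- Varying $\alpha_i$ gives the constant $W_i$, for $E_i$.
- In Model M, varying $\sigma_i$ gives $W_i\,\nabla\alpha_i(0)\cdot d\eta_i$, for $E_i$, by (2). This is nonzero on $\ker dx_i$, by (1) and because $dF_i\neq0$.
- Varying $\alpha_j'$ gives the constant $W_j$, for $E_j^*$.

Therefore $\dim\mathcal S\ge(qn+1)k^r/r!-Ck^{r-1}$. On the other hand, $\dim J'+mn\le qnk^r/r!+C'k^{r-1}$. So (3) holds for large $k$, uniformly on $\mathcal Z$.

*Part (b).* Take $H'=(\psi_i\circ x_i')_i$ and $u'=(\sigma_i',\psi_i)_i$, so that $\dim J'=3n\binom{k+2}{2}$. The relation implies that $D\psi_i(0)$ is invertible and that $d(x_i'\circ\varphi)$ spans $E_i$. We apply Lemma A-2 to $E_1,\dots,E_n$, with these factors.

- Varying $\psi_i$ gives the two columns of $W_i$.
- Varying $\sigma_i$ gives $W_i\,d\eta_i$.
- Varying $\sigma_i'$ gives $W_i\,D\psi_i(0)\,d(\eta_i'\circ\varphi)$.

By (1), the last two maps, restricted to the four-dimensional space $\ker dx_i$, have the two-dimensional kernels $\mathfrak h_i$ and $A^{-1}\mathfrak h_i'$. So every $E_i$ has at least three independent factors. At a counterexample the two kernels differ for some $i$, and that $E_i$ has four. Hence $\dim\mathcal S\ge(3n+1)k^2/2-Ck$, which gives (3) for large $k$. □

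### A-4 The foliations determine the camera

Now let $\varphi$ be a smooth local diffeomorphism between views. Let $A(w)\in\mathrm{GL}(\mathfrak g)$ be its derivative at $w$, in left-invariant frames.

**Lemma A-5.** *Let $\ell$ be admissible. Suppose that, for all $i$, the inclusion $A(w)\mathfrak h_i\subset\mathfrak h_i'$ holds up to an error $O(3)$ as $w\to v$. Then $dA(v)=0$, and $A(v)=\mathrm{Ad}(S)$ for a similarity $S$ that makes the cameras equivalent.*

*Proof:* Regard $Y,Z\in\mathfrak g$ as left-invariant vector fields. Pulling back the Maurer–Cartan equation by $\varphi$ gives

$$\Omega(Y,Z):=A[Y,Z]-[AY,AZ]=(YA)Z-(ZA)Y. \tag{4}$$

Number the pixels so that $s_1,s_2,s_3$ are independent. Then $\mathfrak g=\mathfrak h_1\oplus\mathfrak h_2\oplus\mathfrak h_3$. Applying $A(v)$ shows the same for the rival. So $(\hat s_i)_{i\le3}$ and $(\hat s_i')_{i\le3}$ are $D$-bases.

Until (6), we compute modulo $O(2)$. Write $A(y\hat s_i)=A_i(y)\hat s_i'$, where $A_i:D\to D$ is real-linear and invertible. For a cyclic permutation $(i,j,l)$ of $(1,2,3)$, the coefficient of $\hat s_l$ in $\hat s_i\times\hat s_j$ is

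$$c_l=\frac{(\hat s_i\times\hat s_j)\cdot(\hat s_i\times\hat s_j)}{\det(\hat s_1,\hat s_2,\hat s_3)},$$

which is a unit of $D$. Define $c_l'$ likewise. For $Y\in\mathfrak h_i$ and $Z\in\mathfrak h_j$, the right side of (4) lies in $\mathfrak h_i'+\mathfrak h_j'$. Its component along $\hat s_l'$ therefore vanishes:

$$A_l(c_lyz)=c_l'\,A_i(y)A_j(z)\qquad(y,z\in D). \tag{5}$$

Taking $z=1$ shows that each $\rho_j=A_j(1)$ is a unit. Put $\tau_i=A_i/\rho_i$. Comparing (5) at $(y,z)$, $(yz,1)$ and $(1,yz)$ gives

$$\tau_i(y)\tau_j(z)=\tau_i(yz)=\tau_j(yz).$$

So the $\tau_i$ are one multiplicative map $\tau$, with $\tau(1)=1$. In Model R it is the identity. Otherwise, $\tau(\epsilon)^2=0$ and invertibility give $\tau(\epsilon)=\lambda\epsilon$, for a smooth real function $\lambda$ with $\lambda(v)\ne0$.

At $y=z=1$, equation (5) reads $\rho_l\tau(c_l)=c_l'\rho_i\rho_j$. Multiplying two such equations gives

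$$\rho_l^2=\frac{\tau(c_ic_j)}{c_i'c_j'}.$$

Thus the real part of $\rho_l$ is constant, and its $\epsilon$-part is an affine function of $\lambda$. In Model R, this gives $dA(v)=0$. In the other models it gives

$$A=L_0+\lambda L_1+O(2), \tag{6}$$

where $L_0$ and $L_1$ are constant. The map $L_1$ takes values in $\epsilon\mathfrak g$, and is injective on $\epsilon\mathfrak g$.

At $v$, equation (4) now becomes $\Omega(Y,Z)=(Y\lambda)L_1Z-(Z\lambda)L_1Y$, which lies in $\epsilon\mathfrak g$. Since $A(\epsilon Y)=\lambda\epsilon AY$, the definition of $\Omega$ gives $\Omega(\epsilon Y,Z)=\lambda\epsilon\,\Omega(Y,Z)=0$. Hence

$$(Y\lambda)L_1Z=(Z\lambda)L_1Y\qquad(Y\in\epsilon\mathfrak g,\ Z\in\mathfrak g).$$

Choosing independent $Y,Z\in\epsilon\mathfrak g$ shows that $d\lambda$ vanishes on $\epsilon\mathfrak g$. Letting $Z$ be arbitrary then shows that $d\lambda=0$. So $dA(v)=0$ in every model, and by (4) the map $A(v)$ is an automorphism of $\mathfrak g$.

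The automorphisms of $(\mathbb R^3,\times)$ are the rotations, which settles Model R. Otherwise, the dilation $x\mapsto\lambda x$ acts on $\mathfrak g$ by $\omega+\epsilon t\mapsto\omega+\epsilon\lambda t$. After removing it, $A(v)$ is $D$-linear. It then has the form $R(I+\epsilon\Lambda)$, with $R$ a rotation and $\Lambda$ a derivation of $(\mathbb R^3,\times)$. Every such derivation is the cross product with a fixed vector, so this map is the adjoint action of a rigid motion.

Thus $A(v)=\mathrm{Ad}(S)$ for a similarity $S$. Finally, $\mathrm{Ad}(S)\mathfrak h_i$ is the stabilizer algebra of $S\ell_i$, and this algebra determines the unoriented line. □

### A-5 Proof of Proposition 6

Take $k$ and $B$ from Lemma A-4. The argument is local, and also applies when each true pixel has its own local scene.

To a view $w$ near $v$, attach the following data: $b'$, and the Taylor polynomials of degree $k$ of the two scenes and of $\varphi$, in the coordinates based at $w$ and $\varphi(w)$. These data depend smoothly on $w$. They lie in the locally closed semialgebraic set of all data with $u\notin B$ and $A$ invertible.

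On this set, let $e$ be the norm of the Taylor polynomial of degree $k$ of $F-F'\circ\varphi$. Let $d$ be the sum of the norms of the restrictions of $dx_i'\circ A$ to $\ker dx_i$. Lemma A-4(a) and (F2) give $d\le Ce^{\gamma_1}$ locally, with $\gamma_1$ depending only on $\ell$.

As $w\to v$, we have $e=O(\kappa-k)$. Hence $d=O(\kappa_1)$, where $\kappa_1=\gamma_1(\kappa-k)$. In Models R and L, Lemma A-5 applies as soon as $\kappa_1\ge3$.

In Model M, $\ker dx_i$ at $w$ is the tangent space to the fiber of $p_i:V\to\Sigma$. So the derivative of $p_i'\circ\varphi$ along these fibers is $O(\kappa_1)$. Choose coordinates $(x,t)$ centered at $v$ in which $p_i=x$, and put $\chi_i(x)=p_i'(\varphi(x,0))$. Integration in $t$ gives $p_i'\circ\varphi-\chi_i\circ p_i=O(\kappa_1)$. Because $p_i'\circ\varphi$ is a submersion, $\chi_i$ has a local inverse $\psi_i$, and

$$p_i-\psi_i\circ p_i'\circ\varphi=O(\kappa_1).$$

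Now add the Taylor polynomials of the $\psi_i$ to the data at $w$, and repeat the argument with Lemma A-4(b). This time $e$ measures the mismatch in that statement, and $d$ measures the failure of $A\mathfrak h_i\subset\mathfrak h_i'$. We obtain $d=O(\gamma_2(\kappa_1-k))$, with $\gamma_2$ depending only on $\ell$. For $\kappa$ large this is $O(3)$, and Lemma A-5 applies. □

### A-6 Proofs of Theorem 5 and Corollary 7

Call a view *good* if $u(v)\notin B$. The good views form an open set, on which $F$ is an immersion.

**Lemma A-6.** *For almost every scene, the views that are not good form a thin set.*

*Proof:* In Model M, first discard the views with $p_i=p_j$ for some $i\ne j$. At such a view, the depth of the observed point along $\ell_i$ equals that of the unique point of $\ell_i\cap\ell_j$. The depth has nonzero derivative under translation along $\ell_i$, so these views form a thin set. In the other models, the $n$ observed points are always distinct.

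Take $N=n(k+1)$ in Definition 4. Polynomials of this degree realize arbitrary Taylor polynomials of degree $k$ at $n$ distinct points. Let $\mathcal V$ be the manifold of pairs $(P,v)$, where $v$ is a remaining view of the scene $a_0+P$.

The map $u:\mathcal V\to J$ is a submersion. In Models R and L, this follows by fixing $v$ and varying $P$. In Model M, we also keep fixed the Taylor polynomials at $p_i$ of the two components of $\iota$ transverse to $g\ell_i$. We are then free to vary those of the third component and of $a$, and hence those of $\sigma_i$ and $\alpha_i$.

By (F1), $u^{-1}(B)$ is a finite union of submanifolds of positive codimension. By Sard's theorem, almost every $P$ is a regular value of the projection from each of them. The fibers over such a $P$ have dimension at most $m-1$. □

*Proof of Theorem 5:* Fix a scene as in Lemma A-6. Remove from $K$ the views that are not good. Remove also the good views whose frames are critical values of $F'$. These form a thin set, by (F3) and because an immersion is locally bi-Lipschitz. What remains of $K$ is not thin.

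For each remaining $v$, there is $v'$ with $F'(v')=F(v)$ at which $F'$ has rank $m$. So for some set $I$ of $m$ pixels, the subvector $F_I'$ is a diffeomorphism on a neighborhood $U'$ of $v'$. By (G1), $F_I$ is a diffeomorphism on a neighborhood $U$ of $v$. Choose $U$ and $U'$ from countable bases. Then one triple $(I,U,U')$ serves a subset $K_1$ that is not thin. The local diffeomorphism

$$\varphi=(F_I'|_{U'})^{-1}\circ F_I$$

is defined on an open set containing $K_1$, and $f=F-F'\circ\varphi$ vanishes on $K_1$.

Consider a zero of $f$ at which some derivative of $f$ is nonzero. There, some partial derivative of a component of $f$, possibly of order zero, vanishes and has nonzero gradient. Such points lie on countably many hypersurfaces. Therefore all derivatives of $f$ vanish at some point of $K_1$, and Proposition 6 applies. □

*Proof of Corollary 7:* Cover $V'$ by countably many compact sets. Choose them so that each either consists of points where $F'$ has rank less than $m$, or lies in an open set on which some $F_I'$ is a diffeomorphism. The preimages under $F$ of their images under $F'$ are closed and cover $K$. Among the good views, those of the first kind are thin, and hence nowhere dense.

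By Baire's theorem, there is a dense open set of good views in $K$ on which, locally, $F=F'\circ\varphi$ exactly. There, Section A-5 and Lemma A-5 show that $A=\mathrm{Ad}(S)$ is locally constant. Two maps into $G$ with the same derivative in left-invariant frames differ locally by a left translation. So the rival's pose is $g_0SgS^{-1}=S_1gS^{-1}$, and its lines of sight are $S_1g\ell_i$.

In Model M, rotate the camera slightly about $\iota(p_i)$. This keeps $p_i$ fixed, and by Lemma A-4(a) it keeps $p_i'\circ\varphi$ fixed. The point observed by the rival thus lies on all the resulting lines $S_1g\ell_i$. Their only common point is $S_1\iota(p_i)$.

In Model R, write $s_i'=e_iSs_i$ with $e_i=\pm1$. Then $a'(e_iS_1x)=a(x)$ on an open set, and everywhere by analyticity. If both signs occurred, $a$ would be even. □

### A-7 Proof of Theorem 8

Fix a scene as in Lemma A-6. The class $\mathcal R$ is compact in the $C^\infty$ topology. It therefore suffices to prove the bound for rivals near a given one, whose frame map we call $F'_*$. Since the error is bounded, we may assume that $\delta$ and $h$ are small in terms of $p$.

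By (F3), there is a good pose $v\in U$ such that $F(v)$ is not a critical value of $F_*'$. Its preimage under $F_*'$ is a finite set $\{v_1',\dots,v_L'\}$. If $L=0$, no nearby rival fits the data for small $\delta$ and $h$, and there is nothing to prove.

Otherwise, choose $I_l$ such that $(F_*')_{I_l}$ is a diffeomorphism near $v_l'$. For nearby rivals, the inverse function theorem defines

$$\varphi_l=(F_{I_l}')^{-1}\circ F_{I_l},\qquad f_l=F-F'\circ\varphi_l$$

on a fixed small ball $U_0$ about $v$. Each derivative of these maps is uniformly bounded, and $|\det D\varphi_l|$ is uniformly bounded below.

If $U_0$ is small enough, a rival pose that fits $F(g_t)$, for $g_t\in U_0$, lies near some $v_l'$. It is then within $C\delta$ of $\varphi_l(g_t)$, so $|f_l(g_t)|\le C\delta$. Hence the function

$$\Pi=\prod_{l=1}^L|f_l|^2$$

is at most $C\delta^2$ at every sampled pose in $U_0$.

Put $j_0=2L\kappa$. It suffices to treat integers $p\ge j_0$. Let $\rho=C_p'h+\delta^{1/p}$, with $C_p'$ large. At the sampled poses within $2\rho$ of $v$, the Taylor polynomial of $\Pi$ of degree $2p-1$ is bounded by $C\rho^{2p}$. After rescaling by $1/\rho$, these poses form a fine net of the unit ball. The maximum over such a net controls all coefficients of a polynomial of this degree. So the Taylor coefficients of $\Pi$ at $v$ of order $j\le j_0$ are at most

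$$C\rho^{2p-j}\le C\rho^p\le C(\delta+h^p),$$

with constants depending on $p$.

We finish by applying (F2) twice, on compact semialgebraic sets of Taylor coefficients that do not depend on $p$.

First, orders of vanishing add under products. So if $\Pi$ has no terms of order at most $j_0$, then some $f_l$ is $O(\kappa)$. It follows that, for some $l$, the coefficients of $f_l$ of order less than $\kappa$ are at most $C(\delta+h^p)^{\gamma'}$.

Second, when those coefficients vanish, Proposition 6 gives $\operatorname{err}(\ell')=0$. Therefore $\operatorname{err}(\ell')\le C(\delta+h^p)^{\gamma'\gamma''}$, with both exponents independent of $p$. □

### A-8 Proof of Proposition 2

For (a) and (b), use Lemma A-1 to choose local scenes for $\ell'$ that satisfy (G1) and have distinct observed points. Small patches of them form a single scene. The values $\alpha_i'(0)$ can be set freely.

(a) Set these values to zero. Since $F'$ is a submersion, its image contains a ball about the origin. Multiply the brightness by a large constant.

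(b) Set them equal to $F_i(v)$. The two frame sets then contain hypersurfaces through $F(v)$. By (G1), the linear relation among the $dF_i'$ has no zero coefficient. So rescaling one gradient $\nabla\alpha_i'(0)$ changes the rival's tangent hyperplane, and we may make the hypersurfaces transversal. Their intersection has dimension $m-1$.

(c) By (F5), we may assume that the distribution is supported on finitely many frames. Choose one pose for each frame, so that all observed points are distinct. In Model M, use a large sphere as the surface. Make the brightness constant near each observed point, with the required value. Finally, spread the mass of each frame smoothly over a small neighborhood of its pose. □
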